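\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage,times}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rad}{\mathrm{Rad}}
\newcommand{\sign}{\mathrm{sign}}

\title{The Smallest Distance-Dependent Regret Bound\\ in a Banach Space is a Lorentz Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cutkosky and Orabona adapt to unknown curvature by bounding the regret by $\ln T$ times a Euclidean norm of the distances from the iterates to the comparator. We determine how far this bound can be improved. In every reflexive Banach space there is, up to a universal constant, a smallest symmetric norm of these distances that bounds the regret. It is the Lorentz norm generated by the minimax regret on the unit ball. The lower bound holds even for randomized learners with full information. The matching upper bound has no logarithmic factor, and in Hilbert spaces it is attained at the computational cost of gradient descent. As a consequence, one algorithm has minimax regret, up to a universal constant, under every convex growth condition.
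\end{abstract}

\section{Regret Bounds in Terms of Distances}

In online convex optimization, a learner repeatedly chooses a point $x_t$ in a convex set $W$ and is then shown a convex loss $\ell_t$. Its regret against $u\in W$ is
\[
R_T(u)=\sum_{t=1}^T \ell_t(x_t)-\ell_t(u)\ \le\ \sum_{t=1}^T\langle g_t,x_t-u\rangle,\qquad g_t\in\partial\ell_t(x_t).
\]
Throughout, $W$ is a closed convex set of diameter at most $D$ in a nonzero real reflexive Banach space $B$, and $\|g_t\|_\star\le1$.

In a Hilbert space the worst-case regret is of order $D\sqrt T$. The diameter enters as an estimate of the distances $r_t=\|x_t-u\|$, which is wasteful if the learner spends most of its time near $u$. Cutkosky and Orabona \cite[Theorem 7]{CO18}, building on \cite{CB17,vEK16}, use the distances themselves. For $D=1$ their bound reads
\begin{equation}\label{eq:co}
\sum_{t=1}^T\langle g_t,x_t-u\rangle=O\left(\sqrt{V_T}\,\ln T+\ln^2T\right),\qquad V_T=\sum_{t=1}^T\|g_t\|_\star^2\,r_t^2 .
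\end{equation}
Curved losses contribute negative terms in the $r_t$, so \eqref{eq:co} gives fast rates without knowledge of the curvature. In Euclidean space, Maler \cite{WLZ19} achieves $O(\sqrt{\ln T\sum_tr_t^2}+\ln T)$ and $O(\sqrt T)$ together by running $O(\ln T)$ learners. The recent preprint \cite{Rev26} reaches the optimal rates for convex, strongly convex and exp-concave losses by learning on a lifted domain.

The lower bounds we know of concern particular classes of losses: strongly convex \cite{ABRT08,HK14}, uniformly convex \cite{ST10,RS13}, or with a prescribed sequence of curvatures \cite{CPT26}. They imply that $\sqrt{V_T}$ must be multiplied by $\sqrt{\ln T}$, but they do not say whether $\sqrt{V_T}$ is the right function of the distances. The theory of achievable bounds in \cite{FRS15} does not say either, since those bounds do not depend on the learner's own plays.

We identify the right function. Let
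\[
\Rad(n)=\sup\ \E\Big\|\sum_{t=1}^n\epsilon_t\xi_t\Big\|_\star ,
\]
where the $\epsilon_t$ are independent random signs and the supremum is over all \emph{trees}: sequences in which $\xi_t\in B^\star$ is a function of $\epsilon_1,\dots,\epsilon_{t-1}$ and $\|\xi_t\|_\star\le1$. Up to a factor of 2, this is the minimax regret for $n$ rounds on the unit ball \cite{RST15}. Let $\Gamma_B$ be its least concave majorant on $[0,\infty)$, and define the \emph{Lorentz norm}
\[
\Lambda_B(a)=\int_0^\infty\Gamma_B\big(\#\{t:|a_t|>r\}\big)\,dr .
\]
In a Hilbert space, $\Lambda_B(a)$ is of order $\sum_ta^*_t/\sqrt t$, where $a^*$ lists the $|a_t|$ in decreasing order. This is the classical $\ell_{2,1}$ norm.

A norm on $\R^T$ is \emph{symmetric} if it is invariant under permutations and sign changes of the coordinates. Our main result has two halves.
\begin{itemize}
\item If any learner on the unit ball guarantees $R_T(u)\le N(r_1,\dots,r_T)$ for a symmetric norm $N$, then $N\ge\Lambda_B/50$ \emph{at every point of} $\R^T$ (Section~\ref{sec:lower}).
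\item One learner guarantees $R_T(u)\le C\Lambda_B(r_1,\dots,r_T)$ for all $T$ and $u$, where $C$ is a universal constant (Sections~\ref{sec:mag} and~\ref{sec:upper}).
\end{itemize}
In a Hilbert space the learner needs one projection per round and also adapts to the gradients:
\begin{equation}\label{eq:main}
R_T(u)\le C\left(D+\int_0^D\sqrt{\sum_{t:\ \|x_t-u\|>r}\|g_t\|^2}\ \,dr\right).
\end{equation}
Thus each radius $r$ is charged only for the rounds played farther than $r$ from $u$. Table~\ref{tab} compares \eqref{eq:main} with the earlier bounds. The gains are logarithmic, and the lower bound shows that no symmetric norm gains more on any sequence of distances.

We then give two further results. In Section~\ref{sec:growth} we show that adapting to an arbitrary unknown growth function costs only a constant factor in regret. In Section~\ref{sec:sort} we show that sorting the distances is essential: the smaller quantity $\sum_tr_t/\sqrt t$ cannot bound the regret without an extra factor of $\sqrt{\ln T}$.

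\begin{table}[t]
\centering
\begin{tabular}{l|ccc}
Distances & Bound \eqref{eq:co} & Maler \cite{WLZ19} & Bound \eqref{eq:main}\\ \hline
$r_t=1$ & $\sqrt T\ln T$ & $\sqrt T$ & $\sqrt T$\\
$r_t=t^{-1/4}$ & $T^{1/4}\ln T$ & $T^{1/4}\sqrt{\ln T}$ & $T^{1/4}$\\
$r_t=t^{-1/2}$ & $\ln^2T$ & $\ln T$ & $\ln T$\\
$r_t=t^{-1}$ & $\ln^2T$ & $\ln T$ & $1$
\end{tabular}
\caption{Orders of the dimension-free bounds in a Hilbert space, with $D=1$ and $\|g_t\|=1$.}
\label{tab}
\end{table}

\textbf{Notation.} The letters $c$ and $C$ denote positive universal constants that may change from line to line. We have not optimized any constant. As in \cite{CO18}, $S_W(z)$ is the distance from $z$ to $W$, which is convex and 1-Lipschitz, and $\Pi_W(z)$ is the nonempty set of nearest points. Given weights $m_0=1$ and $m_1,\dots,m_T\in[0,1]$, we write $Z_t=\sum_{i=0}^tm_i$ and $m(E)=\sum_{t\in E}m_t$. We abbreviate $m(\{t:a_t>r\})$ to $m\{a>r\}$.

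\section{Lower Bounds via Nested Balls}\label{sec:lower}

In this section $W$ is the unit ball of $B$. The learner controls the distances that appear in its own guarantee, so it can inflate the guarantee by playing far from $u$. A lower bound must therefore force large regret and also charge for such play.

Given a target sequence of distances $a_t$, we confine $u$ to a shrinking sequence of balls. Random linear losses decide where the next ball lies, and the distance to the current ball is added as a penalty. Revealing the comparator scale by scale is familiar from \cite{HK14}. The penalty is the one used for constraints in \cite{CO18}.

\begin{theorem}\label{thm:profile}
Let $1\ge a_1\ge\dots\ge a_T\ge0$. There is a distribution over convex 1-Lipschitz losses $\ell_1,\dots,\ell_T$ and comparators $u\in W$ such that every learner, even if it is randomized and observes each loss in full after playing, satisfies
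\[
\E\left[R_T(u)-\frac12\sum_{t=1}^T(r_t-2a_t)_+\right]\ge\frac{\Lambda_B(a)}{12}.
\]
\end{theorem}

\begin{proof}
Put $a_t=0$ for $t>T$ and $J=\lfloor\log_2T\rfloor$. Define blocks $I_0=\{1\}$ and $I_j=\{2^{j-1}+1,\dots,2^j\}$ for $1\le j\le J$. On each block take a tree that uses only the signs of that block, and such that $G_j=\sum_{t\in I_j}\epsilon_t\xi_t$ satisfies $\E\|G_j\|_\star\ge\frac56\Rad(|I_j|)$. Let $v_j$ be a unit vector, depending only on $G_j$, with $\langle G_j,v_j\rangle=-\|G_j\|_\star$. Set
\[
\alpha_j=a_{2^j}-a_{2^{j+1}},\qquad p_j=\sum_{i<j}\alpha_iv_i,\qquad u=\sum_{j=0}^J\alpha_jv_j .
\]
Then $\|u-p_j\|\le a_{2^j}$, and in particular $u\in W$. The losses are
\[
\ell_t(x)=\tfrac12\epsilon_t\langle\xi_t,x\rangle+\tfrac12\big(\|x-p_j\|-a_{2^j}\big)_+\quad(t\in I_j),\qquad
\ell_t(x)=\tfrac12\|x-u\|\quad(t>2^J).
\]
The nonlinear term vanishes at $u$. At $x_t$ it is at least $\frac12(r_t-2a_t)_+$, because $a_{2^j}\le a_t$ for $t\in I_j$.

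The losses before round $t$ depend only on earlier signs, so $\E[\epsilon_t\langle\xi_t,x_t\rangle]=0$. The blocks are independent and $\E G_j=0$, so $\E\langle G_j,u\rangle=-\alpha_j\E\|G_j\|_\star$. The expectation in the theorem is therefore at least $\frac5{12}\sum_j\alpha_j\Rad(|I_j|)$.

If $a_{2^{j+1}}\le r<a_{2^j}$, then at most $2^{j+1}\le4|I_j|$ entries of $a$ exceed $r$. Since $\Gamma_B(4n)\le5\Rad(n)$ by Lemma~\ref{lem:rad}, we get $\Lambda_B(a)\le5\sum_j\alpha_j\Rad(|I_j|)$.
\end{proof}

The penalty has slope $\frac12$, whereas a norm $N$ may be much steeper. The next proof shows that a symmetric norm can be steep only on its largest few coordinates, and that on those coordinates it already dominates $\Lambda_B$.

\begin{theorem}\label{thm:lower}
Let $N$ be a symmetric norm on $\R^T$ and let $b\ge0$. Suppose that some learner satisfies $\E R_T(u)\le b+\E N(r_1,\dots,r_T)$ for every fixed sequence of convex 1-Lipschitz losses and every $u\in W$. Then
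\[
\Lambda_B(a)\le50N(a)+12\,b\,\|a\|_\infty\qquad\text{for all }a\in\R^T .
\]
\end{theorem}

\begin{proof}
Symmetric norms are monotone on nonnegative vectors. Let $\mathbf 1_k$ consist of $k$ ones followed by zeros, and let $k\in\{0,\dots,T\}$ be the largest integer with $N(\mathbf 1_k)\ge k/2$. The convex function $q\mapsto N(q)-\frac12\sum_tq_t$ attains its maximum over $[0,2]^T$ at a vertex. It is negative at vertices with more than $k$ nonzero entries, so the maximum is at most $2N(\mathbf 1_k)$.

Let $a\in[0,1]^T$ be nonincreasing. Taking $q_t=(r_t-2a_t)_+$ gives
\[
N(r_1,\dots,r_T)\le2N(a)+N(q)\le2N(a)+2N(\mathbf 1_k)+\frac12\sum_t(r_t-2a_t)_+ .
\]
Averaging the learner's guarantee over the distribution of Theorem~\ref{thm:profile}, we obtain
\begin{equation}\label{eq:step}
\Lambda_B(a)\le12b+24N(a)+24N(\mathbf 1_k).
\end{equation}

Now let $a$ be arbitrary. By symmetry we may take it nonnegative and nonincreasing. Put $h=a_{\max(k,1)}$ and write $a=a'+a''$ with $a'_t=\min(a_t,h)$. If $h>0$, apply \eqref{eq:step} to $a'/h$. Since $a'\le a$ and $h\mathbf 1_k\le a$, this gives
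\[
\Lambda_B(a')\le12bh+48N(a),
\]
which is trivially true for $h=0$ as well.

If $k=0$ then $a''=0$. Otherwise $a''$ is supported on the first $k$ coordinates, and $\Gamma_B(n)\le n$ gives $\Lambda_B(a'')\le\sum_{t\le k}a_t$. Averaging over the permutations of these coordinates shows
\[
N(a)\ge\frac{N(\mathbf 1_k)}k\sum_{t\le k}a_t\ge\frac12\sum_{t\le k}a_t .
\]
So $\Lambda_B(a'')\le2N(a)$, and the triangle inequality for $\Lambda_B$ (Lemma~\ref{lem:lorentz}) finishes the proof.
\end{proof}

\section{Learning a Magnitude Without Betting}\label{sec:mag}

We now turn to attaining $\Lambda_B$. The algorithm behind \eqref{eq:co} adds a correction to an average of past iterates. The correction is a direction times a magnitude, and the magnitude is chosen by coin betting. A bettor never loses more than its initial wealth, and that promise necessarily costs a logarithmic factor \cite{SM12}. We need less: the magnitude learner may lose an amount comparable to the Lorentz norm of its own plays.

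Our rule is Algorithm~\ref{alg:mag}. It receives a \emph{margin} $\Delta$, which will measure how far the sum of the gradients is from a barrier. It answers with $\sigma(\Delta)$ for a nonincreasing curve $\sigma$. Oscillations of the margin cause a loss proportional to the slope of $\sigma$, so the rule flattens the curve wherever the margin lingers. Letting a learner's past movement set its scale is reminiscent of \cite{IHC23}, where only the largest past distance is used.

\begin{algorithm}[h]
\caption{Magnitudes from a Flattening Curve}\label{alg:mag}
\begin{algorithmic}[1]
\STATE {\bfseries Initialize:} heights $\rho_1=4D$ and $\rho_j=0$ for $j\ge2$
\FOR{$t=1,2,\dots$}
\STATE Let $\sigma_{t-1}$ equal $\rho_1$ on $(-\infty,2]$ and interpolate the points $(2^j,\rho_j)$ linearly on $[2,\infty)$
\STATE Receive $\Delta_{t-1}$, output $s_t=\sigma_{t-1}(\Delta_{t-1})$, receive $m_t\in[0,1]$
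\STATE Say that round $t$ \emph{touches} $j\ge1$ if $2^j-1\le\Delta_{t-1}\le2^{j+1}+1$
\STATE Simultaneously for all touched $j$, set $\rho_{j+1}\leftarrow\rho_{j+1}+m_t4^{-j}(\rho_j-\rho_{j+1})$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The heights are always nonincreasing in $j$, and each is nondecreasing in time. Call round $t$ \emph{tight} if $\Delta_{t-1}\le9\sqrt{Z_{t-1}}$. Let $\hat s_t=s_t$ in tight rounds and $\hat s_t=0$ otherwise. Write $\Lambda_2(a)=\int_0^\infty\sqrt{m\{a>r\}}\,dr$.

\begin{theorem}\label{thm:mag}
Suppose that all margins are nonnegative and that $\Delta_t\ge\Delta_{t-1}+h_t$, where $h_t^2\le m_t$. Then
\[
\sum_{t=1}^Th_ts_t\le144D+288\Lambda_2(\hat s).
\]
\end{theorem}

\begin{proof}
Let $F_t(\Delta)=\int_0^\Delta\sigma_t$, and let $\Sigma_t$ be the value of the finite sum $\sum_j2^j\rho_j$ after round $t$. We first bound the loss by $3\Sigma_T$.

On $[\Delta_{t-1}-1,\Delta_{t-1}+1]$, the curve $\sigma_{t-1}$ is Lipschitz with constant
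\[
L_t=\sum_{j\text{ touched}}2^{-j}(\rho_j-\rho_{j+1}),
\]
where the heights are taken before the update. The update gives $\Sigma_t-\Sigma_{t-1}=2m_tL_t$. Since $0\le\sigma_{t-1}\le\sigma_t$,
\begin{align*}
h_ts_t&\le F_{t-1}(\Delta_{t-1}+h_t)-F_{t-1}(\Delta_{t-1})+\tfrac12m_tL_t\\
&\le F_t(\Delta_t)-F_{t-1}(\Delta_{t-1})+\tfrac14(\Sigma_t-\Sigma_{t-1}).
\end{align*}
We have $F_0(\Delta_0)\ge0$ and $F_T\le2\rho_1+\Sigma_T\le2\Sigma_T$. Summing gives $\sum_th_ts_t\le3\Sigma_T$.

It remains to bound $\Sigma_T$. From now on $\rho_j$ denotes the final height. Call $j\ge2$ \emph{heavy} if $\rho_{j+1}>\rho_j/4$. Fix a heavy $j$ and put $\rho=\rho_{j+1}$. A round that touches $j$ raises height $j+1$ by at most $4^{1-j}\rho\,m_t\le\rho/4$. Let $\tau$ be the first round after which this height is at least $\rho/2$. Then $Z_\tau\ge4^j/8$, and the height after round $\tau$ is at most $3\rho/4$. So the set $E$ of later rounds that touch $j$ has $m(E)\ge4^j/16$.

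Every $t\in E$ is tight, because $\Delta_{t-1}\le3\cdot2^j\le9\sqrt{Z_\tau}$. It also satisfies
\[
s_t\ge\sigma_{t-1}(2^{j+1}+1)\ge\frac78\cdot\frac\rho2>\frac\rho3 .
\]
Hence $2^j\le4\sqrt{m\{\hat s>r/3\}}$ whenever $j$ is heavy and $r<\rho_{j+1}$. Summing a geometric series,
\[
\sum_{j\text{ heavy}}2^{j+1}\rho_{j+1}=\int_0^\infty\sum_{j\text{ heavy},\ \rho_{j+1}>r}2^{j+1}\,dr\le16\int_0^\infty\sqrt{m\{\hat s>r/3\}}\,dr=48\Lambda_2(\hat s).
\]
Every other $j\ge2$ has $2^{j+1}\rho_{j+1}\le\frac122^j\rho_j$, and $2\rho_1+4\rho_2\le24D$. Thus $\Sigma_T\le24D+\frac12\Sigma_T+48\Lambda_2(\hat s)$, which gives the claim.
\end{proof}

\section{From Smoothed Norms to Lorentz Bounds}\label{sec:upper}

The geometry of $B$ enters only through the choice of direction, which we take to be the gradient of a smoothed dual norm. We state the requirement so that one proof covers both arbitrary spaces and gradient-adaptive bounds.

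\begin{definition}
A \emph{rate} is a concave nondecreasing function $\Gamma$ on $[0,\infty)$ with $\Gamma(0)=0$, $\Gamma(1)\ge1$, and $\Gamma(z)\le8\sqrt{z/z'}\,\Gamma(z')$ for $0<z\le z'$.

Let $M$ be $\{1\}$ or $[0,1]$. A \emph{$(\Gamma,M)$-smoothing} is a family of convex functions $\Psi_n:B^\star\to\R$, for $n=1,2,4,\dots$, with chosen subgradients $\nabla\Psi_n(\theta)\in B$, such that
\begin{align}
\|\theta\|_\star\le\Psi_n(\theta)&\le\|\theta\|_\star+\Gamma(n),\label{eq:S1}\\
\Psi_n(\theta+g)&\le\Psi_n(\theta)+\langle g,\nabla\Psi_n(\theta)\rangle+2m\,\Gamma(n)/n\quad\text{whenever }\|g\|_\star^2\le m\in M.\label{eq:S2}
\end{align}
\end{definition}

The last property of a rate immediately gives
\begin{equation}\label{eq:rate}
\sqrt z\le8\Gamma(z)\ \ (z\ge1),\qquad\int_0^z\frac{\Gamma(y)}y\,dy\le16\Gamma(z),\qquad\sum_{i\ge0:\ 2^i\le z}\Gamma(2^i)\le28\Gamma(z).
\end{equation}

Algorithm~\ref{alg:main} keeps the architecture of \cite[Algorithms 2, 3 and 6]{CO18} and makes two changes besides the magnitude rule. First, the penalty for leaving $W$ is doubled, which keeps the margin nonnegative. Second, the average $c_t$ uses linearly growing weights, as in \cite{LSB12}. This makes averaging a bounded operator for every Lorentz norm.

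\begin{algorithm}[h]
\caption{Adapting to All Distances}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE A $(\Gamma,M)$-smoothing, a point $x_0\in W$
\STATE {\bfseries Initialize:} $c_0=x_0$, $\theta_0=0$, $Z_0=n_0=1$, $\beta_0=110\,\Gamma(1)$
\FOR{$t=1,2,\dots$}
\STATE Send $\Delta_{t-1}=\beta_{t-1}-\Psi_{n_{t-1}}(\theta_{t-1})$ to Algorithm~\ref{alg:mag} and get $s_t$
\STATE Set $y_t=\nabla\Psi_{n_{t-1}}(\theta_{t-1})$, $w_t=s_ty_t$ and $z_t=c_{t-1}+w_t$
\STATE Play $x_t\in\Pi_W(z_t)$ and receive $g_t$
\STATE Send $m_t=\min\{m\in M:m\ge\|g_t\|_\star^2\}$ to Algorithm~\ref{alg:mag}
\STATE Pick $\nu_t\in\partial S_W(z_t)$, and set $\tilde g_t=\frac13(g_t+2\sqrt{m_t}\,\nu_t)$ and $\theta_t=\theta_{t-1}-\tilde g_t$
\STATE Set $Z_t=Z_{t-1}+m_t$ and $c_t=c_{t-1}+(1-Z_{t-1}^2/Z_t^2)(x_t-c_{t-1})$
\STATE Let $n_t$ be the largest power of two that is at most $Z_t$
\STATE Set $\beta_t=\beta_{t-1}+2m_t\Gamma(n_{t-1})/n_{t-1}+110\,\Gamma(n_t)\,\mathbf 1[n_t\ne n_{t-1}]$
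\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For all $T$ and all $u\in W$, Algorithm~\ref{alg:main} satisfies
\[
\sum_{t=1}^T\langle g_t,x_t-u\rangle\le C\left(D\,\Gamma(1)+\int_0^D\Gamma\Big(\sum_{1\le t\le T:\ r_t>r}m_t\Big)\,dr\right).
\]
\end{theorem}

The proof uses two lemmas. The first collects facts about $\Lambda(a)=\int_0^\infty\Gamma(m\{a>r\})\,dr$, and is proved in Appendix~\ref{app:lorentz}.

\begin{lemma}\label{lem:lorentz}
Let $\Gamma$ be a rate. On nonnegative sequences $a=(a_0,\dots,a_T)$ the following hold.
\begin{enumerate}
\item[(a)] $\Lambda$ is monotone, positively homogeneous and subadditive.
\item[(b)] $\sum_{t=0}^Tm_t\frac{\Gamma(Z_t)}{Z_t}a_t\le16\Lambda(a)$.
\item[(c)] Let $(Pa)_0=0$ and $(Pa)_t=Z_{t-1}^{-2}\sum_{i<t}(Z_i^2-Z_{i-1}^2)a_i$, where $Z_{-1}=0$. Then $\Lambda(Pa)\le4\Lambda(a)$.
\end{enumerate}
\end{lemma}

The second lemma shows that the sum of the gradients never crosses the barrier $\beta_t$.

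\begin{lemma}\label{lem:margin}
Let $h_t=\langle\tilde g_t,y_t\rangle$. In every round:
\begin{enumerate}
\item[(a)] $\|y_t\|\le1$, $h_t^2\le m_t$ and $\Delta_t\ge\Delta_{t-1}+h_t$.
\item[(b)] If the round is tight, then $\|y_t\|\ge\frac12$.
\item[(c)] $\Delta_t\ge0$ and $\|\theta_t\|_\star\le C\,\Gamma(Z_t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A convex function satisfying \eqref{eq:S1} has subgradients of norm at most 1. Since $\|\tilde g_t\|_\star\le\sqrt{m_t}$, we get $h_t^2\le m_t$. By \eqref{eq:S2},
\[
\Psi_{n_{t-1}}(\theta_t)\le\Psi_{n_{t-1}}(\theta_{t-1})-h_t+2m_t\Gamma(n_{t-1})/n_{t-1}.
\]
By \eqref{eq:S1}, a change of index raises $\Psi$ by at most $\Gamma(n_t)$. The increase in $\beta_t$ covers both error terms.

(b) Write $n=n_{t-1}$ and $\theta=\theta_{t-1}$. By \eqref{eq:rate}, $\Delta_{t-1}\le9\sqrt{2n}\le102\,\Gamma(n)$. Since $\beta_{t-1}\ge110\,\Gamma(n)$, \eqref{eq:S1} gives $\|\theta\|_\star\ge2\Gamma(n)$. By convexity,
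\[
\langle\theta,y_t\rangle\ge\Psi_n(\theta)-\Psi_n(0)\ge\|\theta\|_\star-\Gamma(n)\ge\tfrac12\|\theta\|_\star .
\]

(c) We use induction, starting from $\Delta_0>0$. If $\Delta_{t-1}\ge1$, then $\Delta_t\ge0$ by (a). If $0\le\Delta_{t-1}<1$, the round is tight and $s_t=4D$, so $\|w_t\|\ge2D$. Since $c_{t-1}\in W$, we have $\langle\nu_t,w_t\rangle\ge S_W(z_t)\ge\|w_t\|-D$. Therefore
\[
3s_th_t=\langle g_t+2\sqrt{m_t}\,\nu_t,w_t\rangle\ge\sqrt{m_t}\,(\|w_t\|-2D)\ge0,
\]
and $\Delta_t\ge\Delta_{t-1}\ge0$.

It follows that $\|\theta_t\|_\star\le\beta_t$. The rounds $i$ with $n_{i-1}=n$ have total weight at most $2n$. So $\beta_t\le114\sum_{2^i\le Z_t}\Gamma(2^i)$, and \eqref{eq:rate} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $S_t=S_W(z_t)$ and $e_t=\|x_t-c_{t-1}\|$, with $S_0=e_0=0$. Let $\mathbf r=(r_0,\dots,r_T)$, where $r_0=\|x_0-u\|$. From $\|x_t-z_t\|=S_t\le\langle\nu_t,z_t-u\rangle$ and $m_t\le\sqrt{m_t}$ we get
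\[
\langle g_t,x_t-u\rangle\le\langle g_t,z_t-u\rangle+\sqrt{m_t}\,S_t\le3\langle\tilde g_t,z_t-u\rangle-m_tS_t .
\]
Substitute $z_t=c_{t-1}+s_ty_t$ and sum by parts, as in \cite{CO18}:
\begin{equation}\label{eq:split}
\sum_{t=1}^T\langle g_t,x_t-u\rangle\le3\left[\langle\theta_T,u-c_T\rangle+\sum_{t=1}^T\langle\theta_t,c_t-c_{t-1}\rangle\right]+\left[3\sum_{t=1}^Th_ts_t-\sum_{t=1}^Tm_tS_t\right].
\end{equation}

Consider the first bracket. We have $c_t=Z_t^{-2}\sum_{i\le t}(Z_i^2-Z_{i-1}^2)x_i$. Hence $e\le\mathbf r+P\mathbf r$, and so $\Lambda(e)\le5\Lambda(\mathbf r)$. Since $Z_i^2-Z_{i-1}^2\le2m_iZ_i$,
\[
\|c_T-u\|\le\frac2{Z_T}\sum_{t=0}^Tm_tr_t,\qquad\|c_t-c_{t-1}\|\le\frac{2m_t}{Z_t}e_t .
\]
The function $\Gamma(z)/z$ is nonincreasing. By Lemma~\ref{lem:margin}(c) and Lemma~\ref{lem:lorentz}(b), the first bracket is thus at most
\[
C\sum_{t=0}^Tm_t\frac{\Gamma(Z_t)}{Z_t}(r_t+e_t)\le C\Lambda(\mathbf r).
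\]

For the second bracket, Lemma~\ref{lem:margin} lets us apply Theorem~\ref{thm:mag}, and it gives $\hat s_t\le2\|w_t\|\le2(e_t+S_t)$. The square root is a rate, so $\Lambda_2$ is subadditive. Also $S_t\le\|w_t\|\le4D$. The second bracket is therefore at most
\[
CD+C\Lambda_2(e)+\int_0^{4D}\Big(C\sqrt{m\{S>r\}}-m\{S>r\}\Big)\,dr .
\]
The integrand is at most $C^2/4$. Since $e_t\le D$ and $\sqrt z\le1+8\Gamma(z)$, we have $\Lambda_2(e)\le D+40\Lambda(\mathbf r)$.

So \eqref{eq:split} is at most $C(D+\Lambda(\mathbf r))$. By subadditivity, the entry $r_0$ contributes at most $D\,\Gamma(1)$ to $\Lambda(\mathbf r)$.
\end{proof}

Appendix~\ref{app:smooth} constructs the two smoothings that we need. Recall that $B$ is $(2,\lambda)$-uniformly convex when $\frac12\|\cdot\|^2$ is $\lambda$-strongly convex.

\begin{corollary}\label{cor:main}
\begin{enumerate}
\item[(a)] On the unit ball of any reflexive $B$, a deterministic learner guarantees, for all $T$ and $u$,
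\[
\sum_{t=1}^T\langle g_t,x_t-u\rangle\le C\Lambda_B(r_1,\dots,r_T).
\]
\item[(b)] If $B$ is $(2,\lambda)$-uniformly convex, then on any $W$ Algorithm~\ref{alg:main} guarantees, for all $T$ and $u$,
\[
\sum_{t=1}^T\langle g_t,x_t-u\rangle\le\frac C{\sqrt\lambda}\left(D+\int_0^D\sqrt{\sum_{t:\ r_t>r}\|g_t\|_\star^2}\ \,dr\right).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:upper} with Lemma~\ref{lem:smooth}. To remove the additive constant in (a), play a unit vector and its negative before starting the algorithm. This costs constant regret and forces $\Lambda_B(r_1,\dots,r_T)\ge\max(r_1,r_2)\ge1$. For $T=1$ the regret is at most $r_1=\Lambda_B(r_1)$.
\end{proof}

Theorem~\ref{thm:lower} and part (a) together are the result announced in the introduction. We make no claim of efficiency for (a). In (b), a round needs one projection, one subgradient of $S_W$, one gradient of the squared dual norm, and a constant number of vector operations. At most two heights change per round.

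To compare (b) with \eqref{eq:co}, let $q(r)=\sum_{t:r_t>r}\|g_t\|_\star^2$ and $G=\sum_t\|g_t\|_\star^2$, so that $\int_0^D2rq(r)\,dr=V_T$. Split the integral in (b) at $\sqrt{V_T/G}$ and apply the Cauchy--Schwarz inequality to the upper part. This gives
\[
\int_0^D\sqrt{q(r)}\,dr\le\sqrt{V_T}\left(1+\frac12\sqrt{\ln\frac{D^2G}{V_T}}\right).
\]
The integral is also at most $\sqrt G\max_tr_t$.

\section{Adapting to Every Growth Function}\label{sec:growth}

Let $\phi$ be convex, nondecreasing and $\frac12$-Lipschitz, with $\phi(0)=0$ and left derivative $\phi'$. Curvature of shape $\phi$ lets us subtract $\sum_t\phi(r_t)$ from the linearized regret. We first determine what remains after this subtraction. The answer shows that the optimality of $\Lambda_B$ extends to guarantees that are not norms. For $\kappa>0$, put
\[
\mathcal I_\kappa(\phi)=\int_0^2\max_{n\in\{0,\dots,T\}}\big(\kappa\Gamma_B(n)-n\phi'(r)\big)\,dr .
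\]

\begin{theorem}
On the unit ball of $B$, the learner of Corollary~\ref{cor:main}(a) satisfies
\[
\sum_{t=1}^T\langle g_t,x_t-u\rangle-\sum_{t=1}^T\phi(r_t)\le\mathcal I_C(\phi)
\]
for all $\phi$ at once. No learner can guarantee less than $\mathcal I_{1/24}(\phi)$, even if it knows $\phi$ and $T$.
\end{theorem}

\begin{proof}
The upper bound follows from the identity
\begin{equation}\label{eq:layer}
\sum_{t=1}^T\phi(r_t)=\int_0^D\phi'(r)\,\#\{t:r_t>r\}\,dr .
\end{equation}
For the lower bound, let $n(r)$ be the largest maximizer in $\mathcal I_{1/24}(\phi)$. It is nonincreasing because $\phi'$ is nondecreasing. So there is a nonincreasing $a\in[0,1]^T$ with $\#\{t:2a_t>r\}=n(r)$ for almost every $r\in(0,2)$. Since $\phi(r_t)\le\phi(2a_t)+\frac12(r_t-2a_t)_+$, Theorem~\ref{thm:profile} bounds the expectation of the left side below by $\Lambda_B(a)/12-\sum_t\phi(2a_t)=\mathcal I_{1/24}(\phi)$.
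\end{proof}

The same integral governs stochastic optimization. Let $W$ have diameter 1 in a Hilbert space. A \emph{$\phi$-problem} consists of a convex $f$, a point $u\in W$ with $f(x)-f(u)\ge\phi(\|x-u\|)$ on $W$, and an oracle that returns unbiased subgradients of $f$ with norm at most 1.

\begin{theorem}\label{thm:stoch}
On every $\phi$-problem, the learner of Corollary~\ref{cor:main}(b) satisfies
\[
\E\sum_{t=1}^T\big(f(x_t)-f(u)\big)\le C\int_0^1\min\left(\sqrt T,\frac1{\phi'(r)}\right)dr .
\]
Conversely, for every $\phi$, every $T$ and every learner that queries the oracle at its plays, there is a $\phi$-problem on $[0,1]$ for which the left side is at least $1/768$ times the integral.
\end{theorem}

\begin{proof}
The left side is at most $\E\sum_t\langle g_t,x_t-u\rangle$ and at least $\E\sum_t\phi(r_t)$. So it is at most twice the first quantity minus the second. Let $n(r)=\#\{t:r_t>r\}$. By Corollary~\ref{cor:main}(b) and \eqref{eq:layer}, this difference is at most
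\[
C+\E\int_0^1\Big(C\sqrt{n(r)}-\phi'(r)n(r)\Big)\,dr .
\]
The integrand is at most $\min(C\sqrt T,C^2/(4\phi'(r)))$. The additive constant is absorbed because the integral in the theorem is at least 1. The converse is proved in Appendix~\ref{app:stoch}.
\end{proof}

For $\phi(r)=\mu r^q$ with $q$ fixed, the regret is $O(1/\mu)$ if $1\le q<2$, and $O(\ln T/\mu)$ if $q=2$. If $q>2$, the average of the iterates has expected error
\[
O\Big((\mu^{2/q}T)^{-\frac q{2(q-1)}}\Big)
\]
without knowledge of $\mu$ or $q$. The adaptive method of Juditsky and Nesterov \cite[Theorem 6]{JN14} has this rate with $T/\ln T$ in place of $T$. For $q>2$, that logarithm is therefore not a necessary price of adaptation.

\section{Sorting Cannot Be Avoided}\label{sec:sort}

Without symmetry there is no smallest guarantee. On a Hilbert ball, $C\sqrt T(r_i+r_j)$ is achievable for any two rounds $i\ne j$: play opposite unit vectors in those rounds and use gradient descent in the others.

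There is, however, a natural asymmetric candidate. The sum $\sum_tr_t/\sqrt t$ is at most its sorted version, and the two agree on the nonincreasing sequences of Theorem~\ref{thm:profile}. We rule it out by adapting the wealth argument of \cite{SM12}.

\begin{theorem}
Let $T$ be sufficiently large. Suppose that a deterministic learner on $[-1,1]$ guarantees
\[
\sum_{t=1}^Tg_t(x_t-u)\le T^{1/4}+A\sum_{t=1}^T\frac{|x_t-u|}{\sqrt t}
\]
for all $u,g_1,\dots,g_T\in[-1,1]$. Then $A\ge c\sqrt{\ln T}$.
\end{theorem}

\begin{proof}
We may assume $1\le A\le\sqrt{\ln T}$. Let $t_0=\lceil4A^2\rceil$. Take $g_t=0$ for $t\le t_0$, and afterwards $g_t=\frac12\epsilon_t+A\,\sign(x_t)/\sqrt t$ with independent random signs $\epsilon_t$. Put
\[
b=T^{1/4}+2A\sqrt{t_0},\qquad X=b-\frac12\sum_{t>t_0}\epsilon_tx_t ,
\]
so that $\E X=b\le T^{1/4}+5\ln T$. The guarantee at $u=0$ gives $X\ge0$. Since $\sign(x)(x+1)\ge-1$ and $\sum_t1/\sqrt t\le2\sqrt T$, the guarantee at $u=-1$ gives $X\ge\frac12\sum_{t>t_0}\epsilon_t-6A\sqrt T$. Hence
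\[
T^{1/4}+5\ln T\ge A\sqrt T\ \Pr\Big[\sum_{t>t_0}\epsilon_t\ge14A\sqrt T\Big]\ge\sqrt T\,e^{-CA^2}.
\]
The last step is the standard binomial estimate $\Pr[\sum_{i\le n}\epsilon_i\ge y\sqrt n]\ge e^{-Cy^2}$ for $1\le y\le c\sqrt n$. Taking logarithms proves the claim.
\end{proof}

\section{Conclusions}

In every reflexive Banach space, the symmetric norms of the distances that bound the regret are, up to a universal constant, exactly those that dominate one Lorentz norm. This gives the final form of the curvature-adaptive bound of \cite{CO18} among symmetric norms, and shows that in regret, adapting to growth costs only a constant factor. Our constants are large, and we do not know the best ones. We also leave open the corresponding question for bounds in terms of the products $\langle g_t,x_t-u\rangle$, which are used for exp-concave losses \cite{vEK16}.

\appendix
\section*{Appendix}
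Section~\ref{app:lorentz} proves the facts about rates and Lorentz norms used above. Section~\ref{app:smooth} constructs the smoothings. Section~\ref{app:stoch} proves the lower bound in Theorem~\ref{thm:stoch}.

\section{Rates and Lorentz Norms}\label{app:lorentz}

\begin{lemma}\label{lem:rad}
$\Gamma_B$ is a rate. It satisfies $\Gamma_B(z)\le z$, with equality on $[0,1]$, and $\Gamma_B(z)\le(1+z/n)\Rad(n)$ for every integer $n\ge1$.
\end{lemma}

\begin{proof}
The function $\Rad$ is nondecreasing and subadditive, with $\Rad(0)=0$ and $\Rad(1)=1$. So $z$ and $(1+z/n)\Rad(n)$ are both affine majorants of it. This gives everything except the last property of a rate.

We claim that $\Rad(kn)\ge\sqrt{k/3}\,\Rad(n)$. Take a tree of depth $n$ and repeat each of its vectors for a block of $k$ steps. Write the sum of the signs in block $i$ as $\epsilon_i'\eta_i$ with $\eta_i\ge0$, letting $\epsilon_i'$ be the first sign of the block if the sum is zero. Use the $\epsilon_i'$ to descend the original tree. By symmetry they are independent uniform signs, independent of the $\eta_i$. H\"older's inequality with $\E\eta_i^2=k$ and $\E\eta_i^4\le3k^2$ gives $\E\eta_i\ge\sqrt{k/3}$. Jensen's inequality over the $\eta_i$ proves the claim.

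For $1\le z\le z'$, let $n=\lfloor z\rfloor$ and $k=\lfloor z'/n\rfloor\ge z'/(2z)$. Then
\[
\Gamma_B(z)\le3\Rad(n)\le3\sqrt{6z/z'}\,\Rad(kn)\le8\sqrt{z/z'}\,\Gamma_B(z').
\]
The case $z<1$ follows because $\Gamma_B(z)/\sqrt z$ is increasing on $(0,1]$.
\end{proof}

The next arguments are standard for Lorentz spaces \cite{BS88}. We include them to cover general weights.

\begin{proof}[Proof of Lemma~\ref{lem:lorentz}]
(a) Fix an ordering of the indices. Let $p_t$ be the increase in $\Gamma(m(\cdot))$ when $t$ is added to the set of its predecessors. By concavity, $\sum_{t\in E}p_t\le\Gamma(m(E))$ for every $E$, with equality for initial segments. Integrating over the level sets of $a$ gives $\sum_tp_ta_t\le\Lambda(a)$, with equality if the ordering sorts $a$ decreasingly. So $\Lambda$ is a maximum of linear functions with nonnegative coefficients.

Every $a$ is a nonnegative combination of the indicators of its level sets $E$, and $\Lambda(a)$ is the same combination of the numbers $\Gamma(m(E))$. By (a), it suffices to prove (b) and (c) when $a$ is the indicator of a set $E$.

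(b) Let $Z_t^E=m(E\cap[0,t])\le Z_t$. Since $\Gamma(z)/z$ is nonincreasing, the term with index $t\in E$ is at most the integral of $\Gamma(z)/z$ over $[Z^E_t-m_t,Z^E_t]$. Sum over $t$ and use \eqref{eq:rate}.

(c) For $t\ge1$ we have $Z_t\le2Z_{t-1}$, so $m_t/Z_{t-1}^2\le2(1/Z_{t-1}-1/Z_t)$. Hence
\[
\sum_tm_t(Pa)_t=\sum_{i\in E}(Z_i^2-Z_{i-1}^2)\sum_{t>i}\frac{m_t}{Z_{t-1}^2}\le\sum_{i\in E}2m_iZ_i\cdot\frac2{Z_i}=4m(E).
\]
As $0\le Pa\le1$, Jensen's inequality gives
\[
\Lambda(Pa)=\int_0^1\Gamma(m\{Pa>r\})\,dr\le\Gamma(4m(E))\le4\Gamma(m(E)).\qedhere
\]
\end{proof}

\section{Constructing the Smoothings}\label{app:smooth}

Part (a) below is a finite-horizon version of Pisier's martingale construction \cite{P75}, which was used for online learning in \cite{ST10,SST11}.

\begin{lemma}\label{lem:smooth}
\begin{enumerate}
\item[(a)] Every reflexive $B$ has a $(\Gamma_B,\{1\})$-smoothing.
\item[(b)] If $B$ is $(2,\lambda)$-uniformly convex, then $\Psi_n(\theta)=\sqrt{\|\theta\|_\star^2+n/\lambda}$ is a $(\Gamma,[0,1])$-smoothing for $\Gamma(z)=\sqrt{z/\lambda}$.
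\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\Phi_k(\theta)=\sup\E\|\theta+\sum_{t\le k}\epsilon_t\xi_t\|_\star$, with the supremum over trees. This function is convex and 1-Lipschitz, and it lies between $\|\theta\|_\star$ and $\|\theta\|_\star+\Rad(k)$. For $\|g\|_\star\le1$, joining two trees under the root $g$ shows
\[
\Phi_k(\theta+g)+\Phi_k(\theta-g)\le2\Phi_{k+1}(\theta).
\]
The average $\Psi_n=\frac1n\sum_{k=0}^{n-1}\Phi_k$ satisfies \eqref{eq:S1}, and by telescoping,
\[
\Psi_n(\theta+g)+\Psi_n(\theta-g)-2\Psi_n(\theta)\le\frac2n\big(\Phi_n(\theta)-\Phi_0(\theta)\big)\le\frac{2\Gamma_B(n)}n .
\]
Being convex and continuous, $\Psi_n$ has a subgradient $y\in B^{\star\star}=B$ at $\theta$. Substituting $\Psi_n(\theta-g)\ge\Psi_n(\theta)-\langle g,y\rangle$ gives \eqref{eq:S2}.

(b) The function $\Gamma$ is a rate because $\lambda\le1$. Convexity and \eqref{eq:S1} are clear. By the duality between strong convexity and smoothness, $\frac12\|\cdot\|_\star^2$ has a gradient $J$, and
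\[
\|\theta+g\|_\star^2\le\|\theta\|_\star^2+2\langle g,J\theta\rangle+\|g\|_\star^2/\lambda .
\]
We have $\nabla\Psi_n(\theta)=J\theta/\Psi_n(\theta)$, and concavity of the square root gives
\[
\Psi_n(\theta+g)\le\Psi_n(\theta)+\langle g,\nabla\Psi_n(\theta)\rangle+\frac{\|g\|_\star^2}{2\lambda\Psi_n(\theta)} .
\]
Since $\Psi_n\ge\sqrt{n/\lambda}$, the last term is at most $\|g\|_\star^2\,\Gamma(n)/(2n)$.
\end{proof}

\section{Proof of the Lower Bound in Theorem~\ref{thm:stoch}}\label{app:stoch}

We run a two-point test at every scale, in the manner of \cite{HK14,RS13}. Let $J_0=[0,1]$, and let $J_{k+1}$ be the closed left or right third of $J_k$, chosen by independent fair coins. Let $u$ be the common point of these intervals. Put
\[
\gamma_k=\max\left(\phi'(3^{-k}),\frac1{2\sqrt T}\right)\le\frac12 .
\]
Define $f'(x)=\gamma_k\,\sign(x-u)$ on $J_k\setminus J_{k+1}$, together with $f'(u)=0$ and $f(x)=\int_u^xf'$. The $\gamma_k$ are nonincreasing, so $f$ is convex. Points of $J_k$ lie within $3^{-k}$ of $u$, so $|f'(x)|\ge\phi'(|x-u|)$ for $x\ne u$, and the growth condition holds. At $x$, the oracle returns $\pm1$ with mean $f'(x)$.

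Fix $k$ and all coins except the one that selects $J_{k+1}$. The two possible functions $f'$ agree outside $J_k$ and differ by at most $2\gamma_k$ inside it. The Kullback--Leibler divergence between $\pm1$ variables with means $p,p'\in[-\frac12,\frac12]$ is at most $(p-p')^2/(1-p'^2)$. So each answer contributes at most $\frac{16}3\gamma_k^2$.

Let $T_k=\lceil1/(16\gamma_k^2)\rceil\le T$. For $t\le T_k$, the chain rule and Pinsker's inequality bound the total variation distance between the two laws of $x_t$ by $\frac12$. Hence, with probability at least $\frac14$, the segment from $u$ to $x_t$ contains the midpoint of $J_k$. In that case it meets $J_k\setminus J_{k+1}$ in a set of length at least $3^{-k}/6$.

The gap $f(x_t)-f(u)$ is the sum over $k$ of $\gamma_k$ times the length of this intersection. Therefore
\[
\E\sum_{t=1}^T\big(f(x_t)-f(u)\big)\ge\sum_{k\ge0}\frac{T_k\gamma_k3^{-k}}{24}\ge\frac1{384}\sum_{k\ge0}\frac{3^{-k}}{\gamma_k}.
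\]
For $k\ge1$ and $r\in[3^{-k},3^{1-k}]$ we have $\min(\sqrt T,1/\phi'(r))\le1/\gamma_k$. So the integral in the theorem is at most $2\sum_k3^{-k}/\gamma_k$. Some outcome of the coins attains at least the average, which completes the proof. \qed

\end{document}
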